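\documentclass{article}
\usepackage[a4paper, total={6.6in, 9.6in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\e}[1]{^{(#1)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{recap}[theorem]{Known Result}

\title{Faithfulness Limits and Optimal Sample Sizes for Backward Attribution Methods in Deep Random ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attribution methods such as Layer-wise relevance propagation (LRP) modify the backward pass of a network, and their maps are often averaged over noisy inputs. We determine how faithful any such method can be on a ReLU network with Gaussian weights, depth $n$ and width $N\to\infty$. Faithfulness is the correlation between predicted and actual output changes under input noise, relative to the best possible map. Our bounds hold for every algorithm which runs $m$ forward passes on inputs chosen in advance and then reads the layers once, from top to bottom, with $o(N^2)$ bits of memory. The optimal faithfulness has order $n^{-\frac32(\sqrt{1+1/m}-1)}$. Thus $\Theta(\log n)$ forward passes are necessary and sufficient for constant faithfulness, and we obtain the leading constant. Averaging attribution maps is exponentially more expensive: SmoothGrad needs order $n^3$ samples, and the best average of any single-input method needs $n^{3/2+o(1)}$. We also prove that LRP-$\epsilon$ and LRP-$\gamma$ with suitable parameters are more faithful than the gradient by a power of the depth.
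\end{abstract}

\section{Introduction}

An attribution map should tell a user how a prediction responds to changes of the input. In deep networks the gradient does this poorly, because it decorrelates quickly between nearby inputs \cite{balduzzi}. Two remedies are common. One modifies the backward pass, as in LRP \cite{bach}, Guided Backpropagation \cite{guided} and DeepLIFT \cite{deeplift}. The other averages maps over augmented inputs, as in SmoothGrad \cite{smoothgrad} and SmoothLRP \cite{smoothlrp}.

Binder, Takmil-Homayouni and Dogan \cite{binder} studied the combination of both. They wrote LRP as a product of modified gradient matrices and derived convergence bounds for its averages, which for LRP-$\beta$ do not involve the weights. They noted that the faithfulness of LRP lacks a theoretical explanation, and they left the scale-free comparison of methods open. Fast convergence alone cannot settle either point, since a constant map converges immediately. We therefore ask how many samples are needed for a \emph{faithful} map, and how far any modification of the backward pass can reduce this number. We answer both questions for wide random ReLU networks of depth $n$.

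\begin{itemize}
\item We show that no backward method, linear or not, is more faithful than one explicit product of modified gradient matrices (Theorem \ref{thm:proj}). From this we obtain the optimal faithfulness for every number $m$ of forward passes (Theorem \ref{thm:opt}). It has order $n^{-0.621\ldots}$ for $m=1$, and it is of constant order from $m\asymp\log n$ on.
\item We show that averages of attribution maps have a sharp threshold at $m=n^{3/2+o(1)}$ when the averaged method is chosen optimally (Theorem \ref{thm:avg}). Rules which only replace the derivative of the activation, such as LRP-$\epsilon$, cannot improve on the exponent $3$ of SmoothGrad (Theorem \ref{thm:gate}).
\item We compute the faithfulness of LRP-$\epsilon$ and LRP-$\gamma$ for parameters which decrease towards the output. It can reach about $n^{-1.14}$, against $n^{-3/2}$ for the gradient (Theorem \ref{thm:lrp}).
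\end{itemize}

\section{Related Work}

Faithfulness under random perturbations is studied in \cite{yeh,bhatt}. For Gaussian noise the best linear explanation is the expected gradient \cite{agarwal}. The convergence bounds in \cite{agarwal,binder} control the distance of an average from its own expectation. They do not give lower bounds on the sample size, and they do not say whether the expectation of an LRP map is faithful.

Negative results are known for particular rules. Guided Backpropagation partially recovers the input image in random networks \cite{nie}, and products of nonnegative relevance matrices approach rank one \cite{sixt}. The impossibility results of \cite{bilodeau} concern complete and linear attributions over rich model classes. We are not aware of an earlier bound on the faithfulness of all backward methods.

Smooth replacements for the ReLU derivative appear in \cite{ancona,dombrowski}. SmoothDiff \cite{hill} averages Jacobians layer by layer, with a reported speedup of over two orders of magnitude. Our optimal rule uses the same idea of pooling within each layer. Probit gates based on a separate forward pass of moments are used in \cite{zimmermann}, and the accuracy of such passes in wide random networks is studied in \cite{wu}.

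We use standard facts on the ReLU kernel \cite{cho,daniely,hayou}, Gaussian conditioning \cite{bayati,yang}, and an inequality of Vyb\'iral \cite{vybiral}. The upper bound over a whole class of algorithms is similar in spirit to \cite{celentano}. Its proof adapts the idea behind the one-way communication bound for the index problem \cite{kremer}: one short message cannot answer many independent questions.

\section{The problem setup: Faithfulness of backward methods}

\subsection{Base quantities and Notation}

We consider a network with $n$ hidden layers, whose width and input dimension are $N$:
\begin{align}
z_0(y)=y,\qquad h_l(y)=W_lz_{l-1}(y),\qquad z_l(y)=\sigma(h_l(y)),\qquad f(y)=\ip{v}{z_n(y)} .
\end{align}
Here $\sigma(t)=\sqrt2\max(t,0)$, and the entries of $W_1,\dots,W_n,v$ are independent $\mc N(0,1/N)$ variables. This is He initialization. Fix $\rho\in(0,1)$ and a deterministic test input with $\|x\|^2=N$. Its augmentation is
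\begin{align}
X=\sqrt\rho\,x+\sqrt{1-\rho}\,\xi,\qquad \xi\sim\mc N(0,I_N).
\end{align}
By homogeneity this is equivalent to the additive noise of SmoothGrad.

Norms are Euclidean norms or operator norms. $Z$ is a standard normal variable with distribution function $\Phi$. The symbol $\E_*$ denotes expectation with the network held fixed. We always let $N\to\infty$ first, and $o_P(1)$ refers to this limit, in norm for vectors. Constants in estimates involving the depth depend only on $\rho$ unless stated otherwise.

\subsubsection{Faithfulness}

Let $A\in\RR^N$ be an attribution map, possibly random but independent of $\xi$. It predicts an output change proportional to $\ip A\xi$. Put $\bar G=\E_*\nabla f(X)$. Gaussian integration by parts gives $\E_*[\xi f(X)]=\sqrt{1-\rho}\,\bar G$. So the correlation of $\ip A\xi$ with $f(X)$, divided by its maximum over all maps, equals
\begin{align}
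F(A)=\frac{\E_*\ip{A}{\bar G}}{(\E_*\|A\|^2)^{1/2}\,\|\bar G\|}.
\end{align}
We call $F(A)$ the \emph{faithfulness} of $A$, and set it to $0$ if the denominator is $0$ or $\infty$. It does not depend on the scale of $A$. Moreover, $1-F(A)^2$ is the relative mean square error of $A$ as an estimate of $\bar G$ after the best rescaling.

\subsubsection{Backward methods}

A method may run the network on $m$ \emph{probes} $x\e1,\dots,x\e m$. They can be deterministic or random, and they are independent of the network and of $\xi$. We assume that the Gram matrix of $x,x\e1,\dots,x\e m$, divided by $N$, converges in probability to a constant matrix with unit diagonal, and that two different probes have limiting correlation below $1$. Rescaling a probe gives no new information. The \emph{record} $\mc F$ consists of the probes, all their pre-activations $h_l(x\e i)$, and $v$.

\begin{definition}[Backward method]\label{def:back}
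A backward method with $m$ probes computes, starting from an empty message $S_{n+1}$,
\begin{align}
S_l=\Psi_l(S_{l+1},W_l,\mc F)\in\{0,1\}^B\quad(l=n,\dots,1),\qquad A=\Psi_0(S_1,\mc F)\in\RR^N,
\end{align}
where $B=o(N^2)$. The maps $\Psi_l$ are arbitrary measurable maps and may depend on $x,\rho,n,m,N$.
\end{definition}

With the backward signal stored in floating point, this includes the products of modified gradient matrices in \cite{binder}, in particular LRP-$\beta$, LRP-$\gamma$ and LRP-$\epsilon$ with any parameters. It also includes Guided Backpropagation, DeepLIFT, Integrated Gradients \cite{ig} with $m$ steps, SmoothGrad, SmoothLRP and SmoothDiff. Their outputs may be normalized, multiplied by the input, or combined with each other.

\subsubsection{Gate rules}

For vectors $d_1,\dots,d_n\in\RR^N$, called gates, put
\begin{align}
G[d]=W_1^\top\diag(d_1)\cdots W_n^\top\diag(d_n)\,v .
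\end{align}
A \emph{gate function} is a bounded function $\phi$ on $\RR$ which is continuous away from $0$ and has $\E\phi(Z)^2>0$. Gate functions $\phi_1,\dots,\phi_n$, not depending on $N$, define the \emph{gate rule} $G_\phi(y)=G[(\phi_l(h_l(y)))_l]$. The gradient has $\phi_l=\sigma'$. We write $\bar G_\phi=\E_*G_\phi(X)$.

We compare three optimal values. Each is the supremum of $\limsup_{N}\E F(A)$ over a class of methods.
\begin{itemize}
\item $F_{\rm opt}(n,m)$ is taken over all backward methods with $m$ probes.
\item $F_{\rm avg}(n,m)$ is taken over the averages $\frac1m\sum_iA(x\e i)$, where the $x\e i$ are independent copies of $X$ and $A(\cdot)$ is any backward method with one probe. These are the averages considered in \cite{binder}.
\item $F_{\rm gate}(n,m)$ is taken over those averages in which $A(\cdot)$ is a gate rule.
\end{itemize}

\subsubsection{Kernels}

For standard normal $U,V$ with correlation $s$, let $K(s)=\E\sigma(U)\sigma(V)$ and $k(s)=\E\sigma'(U)\sigma'(V)$. Let $K_l$ be the $(l-1)$-fold iterate of $K$.

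\begin{recap}[ReLU kernel \cite{cho,daniely,hayou}]\label{kr:kernel}
We have $K(0)=1/\pi$, $K(1)=1$ and $K'(s)=k(s)=1-\frac1\pi\arccos s=\frac12+\frac1\pi\arcsin s$. Suppose finitely many inputs are independent of the network and their normalized Gram matrix converges to a correlation matrix $(s_{ij})$. Then the joint empirical law of their pre-activations in layer $l$ converges in probability, with second moments, to the centered Gaussian law with covariance $(K_l(s_{ij}))$. For fixed $s\in[0,1)$,
\begin{align}\label{eq:angle}
\arccos K_l(s)=3\pi/l+O(l^{-3/2}).
\end{align}
\end{recap}

The expansion follows from $K(\cos\theta)=\cos\theta+\theta^3/(3\pi)+O(\theta^5)$, which shows that one iteration increases $1/\theta$ by $1/(3\pi)+O(\theta)$. We put
\begin{align}
\rho_l=K_l(\rho),\qquad\theta_l=\arccos\rho_l,\qquad\kappa=\prod_{l=1}^nk(\rho_l)\asymp n^{-3}.
\end{align}

The next lemma is a form of the gradient independence principle \cite{yang}. Its proof is in Appendix \ref{app:ip}.

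\begin{lemma}[Inner products of gated gradients]\label{lem:ip}
Let $\mc G_0$ be a $\sigma$-field independent of the network. Let $\mc G_l$ be generated by $\mc G_{l-1}$ and by $W_ly$ for a fixed number of $\mc G_{l-1}$-measurable vectors $y$. If $d_l,d_l'$ are $\mc G_l$-measurable with uniformly bounded entries, then
\begin{align}
\ip{G[d]}{G[d']}=\prod_{l=1}^n\frac{\ip{d_l}{d'_l}}N+o_P(1).
\end{align}
\end{lemma}

In particular $\|\nabla f(X)\|^2\to1$ and $\|\bar G\|^2\to\kappa$. SmoothGrad therefore has
\begin{align}\label{eq:sg}
F^2\to\frac{m\kappa}{1+(m-1)\kappa},
\end{align}
and it needs $m\asymp n^3$ samples for constant faithfulness.

\section{Analysis of Arbitrary Backward Passes}

When a backward method handles layer $l$, it knows $W_l$ and the record, but it has not yet read the lower weights. Its best estimate of the augmented input to this layer is
\begin{align}
\mu_{l-1}=\E[z_{l-1}(X)\mid\mc F].
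\end{align}
Put $q_l=\min(1,\|\mu_{l-1}\|^2/N)$. For gate functions $\phi_l$ define, coordinate by coordinate,
\begin{align}
\hat d_l=\E_Z\,\phi_l\big(W_l\mu_{l-1}+\sqrt{1-q_l}\,Z\big),\qquad \hat G_\phi=G[\hat d\,].
\end{align}
We write $\hat G$ when all $\phi_l=\sigma'$. A method could try to beat this estimate by sending information about $W_l$ downwards and correcting the gate later. The following theorem shows that this cannot help.

\begin{theorem}[Projection theorem]\label{thm:proj}
For every backward method $A$ and all gate functions,
\begin{align}\label{eq:proj}
\E_*\ip{A}{\bar G_\phi}=\E_*\ip{A}{\hat G_\phi}+o_P(1)\,(\E_*\|A\|^2)^{1/2}.
\end{align}
\end{theorem}

The proof is in Appendix \ref{app:proj}. Since $\hat G$ can itself be computed backwards, it plays the role of the orthogonal projection of $\bar G$ onto all backward methods with the given probes. Its length is determined by the numbers $q_l$. The next lemma bounds them for every placement of the probes.

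\begin{lemma}[Information in $m$ probes]\label{lem:probes}
For any $m$ probes there are numbers $q_l^*\in[0,\rho_l]$ with $q_l\le q_l^*+o_P(1)$ and
\begin{align}\label{eq:qangle}
\arccos q_l^*\ge\sqrt{1+1/m}\;\theta_l-Cl^{-3/2},
\end{align}
where $C$ depends only on $\rho$. If the only probe is an independent copy of $X$, then $q_1=\rho$ and $q_{l+1}\to K(\rho_l^2)$ in probability.
\end{lemma}

The proof is in Appendix \ref{app:probes}.

\section{Analysis of Faithfulness and Sample Sizes}

\subsection{The optimal backward method}

\begin{theorem}[Optimal faithfulness]\label{thm:opt}
Let $a_m=\frac32\big(\sqrt{1+1/m}-1\big)$. Then
\begin{align}
F_{\rm opt}(n,m)=e^{\varepsilon(n,m)}\,n^{-a_m},
\end{align}
where $\varepsilon$ is bounded and $\sup_n|\varepsilon(n,m)|\to0$ as $m\to\infty$. Consequently, as $n\to\infty$, the least number of probes which yields faithfulness $F_0\in(0,1)$ is
\begin{align}
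m=(1+o(1))\,\frac{3\log n}{4\log(1/F_0)} .
\end{align}
These rates are attained by $G[d]$ with independent copies $x\e i$ of $X$ and the gates
\begin{align}\label{eq:pooled}
d_l=\sqrt2\,\Phi\Big(\frac{t_l}{\sqrt{1-r_l}}\Big),\qquad t_l=\frac{\rho_l\sum_ih_l(x\e i)}{1+(m-1)\rho_l},\qquad r_l=\frac{m\rho_l^2}{1+(m-1)\rho_l}.
\end{align}
\end{theorem}

\begin{proof}
The vector $\mu_{l-1}$ is independent of $W_l$ (Appendix \ref{app:proj}), so $\|\hat d_l\|^2/N=k(q_l)+o_P(1)$. Theorem \ref{thm:proj}, the Cauchy--Schwarz inequality and Lemmas \ref{lem:ip} and \ref{lem:probes} give, for every backward method,
\begin{align}
F(A)^2\le\prod_{l=1}^n\frac{k(q_l^*)}{k(\rho_l)}+o_P(1).
\end{align}
The logarithm of the $l$-th factor is at most $-(\arccos q_l^*-\theta_l)/\pi\le0$. By \eqref{eq:angle} and \eqref{eq:qangle},
\begin{align}\label{eq:up}
\log\frac{k(q_l^*)}{k(\rho_l)}+\frac{2a_m}l\le\min\Big(\frac{2a_m}l,\;Cl^{-3/2}\Big).
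\end{align}

Now consider \eqref{eq:pooled}. In the Gaussian limit of Known Result \ref{kr:kernel}, a coordinate of $h_l(X)$ has conditional mean $t_l$ and conditional variance $1-r_l$ given the same coordinate of all $h_l(x\e i)$. So $d_l$ is the conditional mean of $\sigma'(h_l(X))$. Both $\|d_l\|^2/N$ and $\ip{d_l}{\sigma'(h_l(X))}/N$ tend to $k(r_l)$, and Lemma \ref{lem:ip} gives $F\to\prod_l(k(r_l)/k(\rho_l))^{1/2}$. Since $0\le\rho_l-r_l\le(1-\rho_l)/m$,
\begin{align}\label{eq:low}
\log\frac{k(r_l)}{k(\rho_l)}+\frac{2a_m}l\ge-Cl^{-3/2},
\end{align}
and for fixed $l$ the left side tends to $0$ as $m\to\infty$. Summing \eqref{eq:up} and \eqref{eq:low} over $l$ shows that $\varepsilon$ is bounded. Dominated convergence shows that it vanishes uniformly as $m\to\infty$. The sample size follows from $a_m\sim3/(4m)$.
\end{proof}

\paragraph{Comparison to SmoothDiff:} On this network the layer-wise averaging of \cite{hill} is $G[d]$ with $d_l=\frac1m\sum_i\sigma'(h_l(x\e i))$. Lemma \ref{lem:ip} gives
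\begin{align}
F\to\prod_{l=1}^n\Big(1+\frac{1-k(\rho_l)}{m\,k(\rho_l)}\Big)^{-1/2}=e^{O(1/m)}\,n^{-3/(2m)}.
\end{align}
SmoothDiff thus needs asymptotically twice the optimal number of samples.

\paragraph{Discussion:} Theorem \ref{thm:opt} fails without the memory bound. With $O(N^2\log N)$ bits a method can store all weights accurately and compute $\bar G$.

It also fails if the forward pass may be modified, as in \cite{zimmermann,wu}. Put $\bar z_0=\sqrt\rho\,x$, $t_l=W_l\bar z_{l-1}$ and $\bar z_l=\E_Z\sigma(t_l+\sqrt{1-\rho_l}Z)$. By induction, $\|\bar z_{l-1}\|^2/N$ and $\ip{\bar z_{l-1}}{z_{l-1}(X)}/N$ both tend to $\rho_l$. The calculation for \eqref{eq:pooled} then applies with $r_l=\rho_l$ and gives $F\to1$. In this model, one modified forward pass achieves what no modification of the backward pass can achieve from $o(\log n)$ ordinary ones.

\subsection{Averages of attribution maps}

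The rule \eqref{eq:pooled} combines the samples within each layer. An average combines them only after the backward passes are complete. This restriction raises the sample size from a logarithm to a power of the depth.

\begin{theorem}[Threshold for averages]\label{thm:avg}
Let $t\in\RR$, and let $n\to\infty$ with $\log m=\frac32\log n+(t+o(1))\sqrt{\frac34\log n}$. Then
\begin{align}
F_{\rm avg}(n,m)^2\to\Phi(t).
\end{align}
Moreover, for each $\delta>0$, $F_{\rm avg}\to0$ if $m\le n^{3/2-\delta}$ and $F_{\rm avg}\to1$ if $m\ge n^{3/2+\delta}$.
\end{theorem}

The proof is in Appendix \ref{app:avg}. The threshold is attained by a linear combination of gate rules, whose number of terms depends on $n$ and $m$ but not on $N$. A single gate rule does not suffice.

\begin{theorem}[Averages of one gate rule]\label{thm:gate}
Let $\delta>0$ and $n\to\infty$. Then $F_{\rm gate}(n,m)\to0$ if $m\le n^{3-\delta}$, and $F_{\rm gate}(n,m)\to1$ if $m/n^3\to\infty$.
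\end{theorem}

The proof is in Appendix \ref{app:gate}. The table lists the number of forward passes needed for a fixed faithfulness $F_0\in(0,1)$.

\begin{center}
\begin{tabular}{ll}
\toprule
Method & Sample size\\
\midrule
SmoothGrad & $\asymp n^3$\\
Best average of a gate rule & $n^{3+o(1)}$\\
Best average of any backward method & $n^{3/2+o(1)}$\\
SmoothDiff & $\sim\frac32\log n/\log(1/F_0)$\\
Best backward method & $\sim\frac34\log n/\log(1/F_0)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Discussion:} For LRP-$\beta$ with $\beta=0$, the convergence bound of \cite{binder} depends on neither the weights nor the depth. Theorem \ref{thm:avg} shows that in deep random networks such a rate cannot lead to a faithful map from a depth-independent number of samples, for this rule or any other. The largest possible saving over SmoothGrad by averaging is quadratic.

\subsection{Comparison of LRP to the gradient}

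On our network an LRP relevance map has the form $x\odot A$, and we score the modified gradient $A$. For $x\in\{\pm1\}^N$ this is the same as scoring the relevance map under multiplicative noise. The readout uses the basic rule LRP-$0$.

LRP-$\epsilon$ is the gate rule with $\phi_l(t)=\sigma(t)/(|t|+\epsilon_l)$ \cite{ancona}. For LRP-$\gamma$ \cite{montavon} we use LRP-$0$ in the first layer. In layers $l\ge2$ it replaces $W_l^\top\diag\sigma'(h_l)$ by
\begin{align}
\big(W_l+\gamma_l(W_l)_+\big)^\top\diag\Big(\frac{z_l}{h_l+\gamma_l(W_l)_+z_{l-1}}\Big),
\end{align}
with entrywise positive part and division, and $0/0=0$.

\begin{theorem}[Faithfulness of LRP-$\epsilon$ and LRP-$\gamma$]\label{thm:lrp}
Fix $c>0$, and let $\epsilon_l=3\pi c/l$ and $\gamma_l=\sqrt2\pi\epsilon_l/\sqrt N$. At the input $x$, the limiting faithfulness of the gradient has order $n^{-3/2}$. That of LRP-$\epsilon$ and of LRP-$\gamma$ has order $n^{-3/2+b(c)}$, with constants depending on $\rho$ and $c$, where
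\begin{align}
b(c)=3\sqrt{\pi/2}\;c\,\big(\E\log(1+|Z|/c)-1\big).
\end{align}
\end{theorem}

The proof is in Appendix \ref{app:lrp}. The gain $b(c)$ is positive for small $c$, and numerically $b(1/8)\approx0.36$. Parameters proportional to $1/l$ agree with the advice in \cite{montavon} to modify the lower layers most. The optimum for one probe, $n^{-a_1}$ with $a_1=\frac32(\sqrt2-1)\approx0.62$, is still larger by a power of $n$.

\section{Conclusion}

For wide random ReLU networks we have determined the optimal faithfulness of backward attribution methods and the optimal sample size of their averages. Modified gradients such as LRP can improve on the gradient by a power of the depth, but no rule remains faithful with a bounded number of forward passes. Pooling the samples within each layer reduces the required number from $n^{3/2+o(1)}$ to order $\log n$.

The results have limits. They concern fully connected Gaussian networks, with the width tending to infinity before the depth. They do not cover networks trained by gradient descent, residual architectures, photometric augmentations or adaptively chosen probes. Faithfulness is measured relative to the best attribution map, so it does not say how well that map describes $f$. We have not run experiments, and we do not know which exponents hold in trained networks.

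\appendix
\section{Technical Appendices}

We use three standard facts.
\begin{itemize}
\item An $N\times R$ matrix with $R\le N$ and independent, centered, uniformly sub-Gaussian entries has norm $O(\sqrt N)$ in every $L^p$ \cite[Theorem 4.4.5]{vershynin}.
\item The maximum of $M$ centered Gaussian variables with variances at most $s^2$ has mean at most $s\sqrt{2\log M}$.
\item A locally Lipschitz function $g$ of a standard Gaussian vector has variance at most $\E\|\nabla g\|^2$ (the Poincar\'e inequality).
\end{itemize}
In Appendices \ref{app:ip} and \ref{app:proj}, constants may depend on $n$, $m$ and the bounds on the gates, but not on $N$. The variable
\begin{align}
\Lambda=(1+\|X\|/\sqrt N)(1+\|v\|)\prod_l(2+2\|W_l\|)
\end{align}
has bounded moments of all orders. It bounds $\|G[d]\|$ and $\|z_l(X)\|/\sqrt N$ up to a constant. Limits in probability of these quantities therefore hold in every $L^p$ and pass through conditional expectations. We use this without further comment.

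To implement a gated gradient within Definition \ref{def:back}, round each coordinate of each backward signal towards zero onto $N^{-1}\mathbb Z\cap[-N,N]$. This takes $O(N\log N)$ bits, preserves the bound by $\Lambda$, and changes the output by $o_P(1)$.

\subsection{Proof of Lemma \ref{lem:ip}}\label{app:ip}

Let $Q_l$ project onto the span of the vectors $y$ used in layer $l$. With independent copies $W_l'$ of the weights, put $\tilde W_l=W_lQ_l^\perp+W_l'Q_l$. Given the earlier layers, $\tilde W_l$ has the law of $W_l$ and is independent of $W_lQ_l$. Since $\mc G_n$ involves $W_l$ only through $W_lQ_l$,
\begin{align}\label{eq:cond}
W_l=W_lQ_l+\tilde W_lQ_l^\perp,\qquad\text{where }\mc G_n,\,v,\,\tilde W_1,\dots,\tilde W_n\text{ are independent.}
\end{align}
Define the backward signals by $\delta_n=v$, $b_l=d_l\odot\delta_l$ and $\delta_{l-1}=W_l^\top b_l$, so that $G[d]=\delta_0$. Put
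\begin{align}\label{eq:zeta}
\zeta_n=v,\qquad\zeta_{l-1}=\tilde W_l^\top b_l/\|b_l\|,
\end{align}
using a fixed unit vector in place of $b_l/\|b_l\|$ if $b_l=0$. The vector $b_l$ is a function of $\mc G_n$, $v$ and $\tilde W_{l+1},\dots,\tilde W_n$. Hence $\zeta_l\sim\mc N(0,I/N)$, and $\zeta_l$ is independent of $(\mc G_n,W_1,\dots,W_l)$. We show by downward induction that
\begin{align}\label{eq:signal}
\delta_l=c_l\zeta_l+o_P(1),\qquad c_n=1,\quad c_{l-1}=\|b_l\|=O_P(1).
\end{align}
We have
\[
\delta_{l-1}=\tilde W_l^\top b_l-Q_l\tilde W_l^\top b_l+Q_lW_l^\top b_l .
\]
The second term is $o_P(1)$ because $Q_l$ has bounded rank. For the third, let $e$ belong to a $\mc G_n$-measurable orthonormal basis of the range of $Q_l$. The induction hypothesis gives $\ip{W_le}{b_l}=c_l\ip{d_l\odot W_le}{\zeta_l}+o_P(1)$. This is $o_P(1)$ by the independence of $\zeta_l$, which proves \eqref{eq:signal}.

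Let $a$ be $\mc G_n$-measurable with bounded entries, and let primes refer to the gates $d'$. Given $\mc G_n,b_l,b_l'$, the coordinate pairs of $(\tilde W_l^\top b_l,\tilde W_l^\top b_l')$ are independent Gaussian pairs. Chebyshev's inequality yields
\[
\ip{a\odot\delta_{l-1}}{\delta'_{l-1}}=\Big(\frac1N\sum_ia_i\Big)\ip{b_l}{b'_l}+o_P(1).
\]
Also $\ip{b_n}{b_n'}=\ip{d_n}{d_n'}/N+o_P(1)$. Take $a=d_{l-1}\odot d'_{l-1}$ for $l\ge2$ and the vector of ones for $l=1$, and iterate. \qed

\subsection{Proof of Theorem \ref{thm:proj}}\label{app:proj}

We prove that
\begin{align}\label{eq:goal}
\ip{A/\|A\|}{G_\phi(X)-\hat G_\phi}=o_P(1),
\end{align}
with $0/0=0$. The convergence then holds in $L^2$. Since $A$ does not depend on $\xi$, \eqref{eq:proj} follows by the Cauchy--Schwarz inequality for $\E_*$.

\paragraph{Step 1: The conditional covariance is bounded.}
Let $\mc F_l$ be generated by the probes and their pre-activations up to layer $l$. Let $P_l$ project onto the span of the $z_{l-1}(x\e i)$. As in \eqref{eq:cond}, $W_l=W_lP_l+\tilde W_lP_l^\perp$, where the first term is $\mc F_l$-measurable and $\mc F,\xi,\tilde W_1,\dots,\tilde W_n$ are independent. So $z_l(X)$ is a function of $\mc F_l$ and $(\xi,\tilde W_1,\dots,\tilde W_l)$. In particular $\mu_l$ is $\mc F_l$-measurable and independent of $W_{l+1}$.

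For a unit vector $e$, the gradient of $\ip e{z_l(X)}$ with respect to each of the standard Gaussian blocks $\xi$ and $\sqrt N\tilde W_j$ has norm at most $\Lambda$. The Poincar\'e inequality gives $\|\Cov(z_l(X)\mid\mc F)\|\le(n+1)\E[\Lambda^2\mid\mc F]$. Therefore
\begin{align}\label{eq:cov}
\E\,\|\Cov(z_l(X)\mid\mc F)\|\le C .
\end{align}

\paragraph{Step 2: Reduction to one layer.}
Let $\delta_l$ be the backward signals of $\hat G_\phi$, and let $L_l$ be the ordered product of $W_j^\top\diag\phi_j(h_j(X))$ over $j<l$. Replacing the gates one at a time gives
\begin{align}\label{eq:hybrid}
G_\phi(X)-\hat G_\phi=\sum_{l=1}^nL_lW_l^\top\big((\phi_l(h_l(X))-\hat d_l)\odot\delta_l\big).
\end{align}
Fix $l$. Write $W,\phi,\hat d,\mu,z$ for $W_l,\phi_l,\hat d_l,\mu_{l-1},z_{l-1}(X)$, and put $\tau=\sqrt{1-q_l}$. Set
\[
\epsilon=(B+N)/N^2\to0,\qquad R=\lceil\sqrt\epsilon\,N\rceil,\qquad T=\epsilon^{-1/8}.
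\]
Apply \eqref{eq:signal}, using in each layer $j$ the vectors $z_{j-1}(x\e i)$ and $\mu_{j-1}$, with new auxiliary copies $W_j'$. Let $\zeta$ be $\zeta_l$ with all coordinates of modulus above $T/\sqrt N$ set to zero. Since $T\to\infty$, we still have $\delta_l=c_l\zeta+o_P(1)$.

The coordinates of $\zeta$ are independent and centered, with variance at most $1/N$. The vector $\zeta$ is independent of $(\mc F_{l-1},W)$. By \eqref{eq:zeta}, it is a function of $\mc F,W_{l+1},\dots,W_n$ and the auxiliary copies.

As $c_l$, $\|L_l\|$ and $\|W\|$ are $O_P(1)$, it suffices to show $\E|Y|\to0$, where
\begin{align}
Y=\ip{Wy}{(\phi(Wz)-\hat d)\odot\zeta},\qquad y=\frac{L_l^\top A}{\|L_l\|\,\|A\|},\qquad\|y\|\le1 .
\end{align}

\paragraph{Step 3: Resampling the lower layers.}
The variable $\omega=(\xi,\tilde W_1,\dots,\tilde W_{l-1})$ is independent of $(\mc F,W_l,\dots,W_n,\zeta)$, and the message $S_l$ is a function of the latter. The vector $z$ is a function of $(\mc F_{l-1},\omega)$. By Definition \ref{def:back}, $y$ is a function of $(S_l,\mc F,\omega)$.

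Take independent copies $\omega_1,\dots,\omega_R$ of $\omega$. They give vectors $z^j$, and vectors $y^j(s)$ for every possible message $s\in\{0,1\}^B$. Let $Y_j$ be $Y$ computed from $z^j$ and $y^j(S_l)$. Each $Y_j$ has the law of $Y$, so
\[
\E|Y|=\frac1R\sum_{j=1}^R\E|Y_j| .
\]
All $R$ copies receive the same message. Note also that $\zeta$, $W$ and $(\mc F_{l-1},\omega_1,\dots,\omega_R)$ are mutually independent.

\paragraph{Step 4: Orthogonalization.}
Put $u_j=(z^j-\mu)/\sqrt N$. Given $\mc F$, these vectors are independent and centered. By \eqref{eq:cov}, $\ip\mu{u_j}/\sqrt N=o_P(1)$. Since $\|z^j\|^2/N\to1$, we obtain $\|u_j\|=\tau+o_P(1)$.

Let $V_0$ be the span of $\mu$ and the $z_{l-1}(x\e i)$. Let $e_j$ be the normalized component of $u_j$ orthogonal to $V_{j-1}$, and put $V_j=V_{j-1}+\RR e_j$. If this component vanishes, let $e_j$ be any unit vector orthogonal to $V_{j-1}$. By \eqref{eq:cov}, the projection of $u_j$ onto $V_{j-1}$ has mean square norm at most $C(m+R)/N\to0$. Hence $\|u_j-\tau e_j\|\to0$ in probability, at a rate independent of $j\le R$. Define
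\[
\psi_j=\phi(W\mu+\tau\sqrt N\,We_j)-\hat d,\qquad b_j=\psi_j\odot\zeta .
\]
Let $w$ be a row of $W$. Then $\ip w{z^j}$ converges in law to $Z$, and it differs from $\ip w{\mu+\tau\sqrt Ne_j}$ by $o_P(1)$. As $\phi$ is bounded and continuous away from $0$, the values of $\phi$ at these two points differ by $o(1)$ in $L^2$. By the independence of $\zeta$, we get $\E\|(\phi(Wz^j)-\hat d)\odot\zeta-b_j\|^2\to0$. So, uniformly in $j$,
\begin{align}\label{eq:s4}
\E\,\big|Y_j-\ip{Wy^j(S_l)}{b_j}\big|\to0 .
\end{align}

\paragraph{Step 5: The component in $V_R$.}
Let $Q$ project onto $V_R$. The vector $\zeta$ is independent of $(W,Q,\psi_j)$, and the entries of $\psi_j$ are bounded. Thus
\begin{align}\label{eq:s5}
\E\ip{WQy^j(S_l)}{b_j}^2\le\E\|QW^\top b_j\|^2\le\frac CN\,\E\|WQ\|_{\rm F}^2\le\frac{C(R+m+1)}N\to0 .
\end{align}

\paragraph{Step 6: The component orthogonal to $V_R$.}
Let $M$ be the $N\times R$ matrix with columns $b_j$. The vectors $e_j$ are orthonormal and orthogonal to $\mu$. So, given $\mc F_{l-1}$, the $\omega_j$ and $W\mu$, the vectors $\sqrt NWe_j$ are independent standard Gaussian vectors. By the definition of $\hat d$, the entries of $\psi_1,\dots,\psi_R$ are then independent, centered and bounded. Since $\|\zeta\|_\infty\le T/\sqrt N$, this gives $\E\|M\|\le CT$.

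Now condition on $\mc F$, the $\omega_j$, $\zeta$ and $WQ$. This fixes $M$ and all vectors $y^j(s)$. The range of $Q$ contains that of $P_l$, so $WQ^\perp=\tilde W_lQ^\perp$ is still distributed as a fresh Gaussian matrix times $Q^\perp$. For a fixed message $s$ and fixed signs $\chi_j\in\{\pm1\}$, the sum $\sum_j\chi_j\ip{WQ^\perp y^j(s)}{b_j}$ is therefore a centered Gaussian variable. Its variance is at most
\[
\frac1N\Big\|\sum_j\chi_jb_j\,y^j(s)^\top\Big\|_{\rm F}^2\le\frac{R\|M\|^2}N .
\]
There are $2^{B+R}$ choices of the message and the signs. Bounding the actual choice by the maximum over all of them gives
\begin{align}\label{eq:s6}
\frac1R\sum_j\E\,\big|\ip{WQ^\perp y^j(S_l)}{b_j}\big|\le CT\sqrt{\frac{B+R}{RN}}\le C\epsilon^{1/8}\to0 .
\end{align}
Equations \eqref{eq:s4}, \eqref{eq:s5} and \eqref{eq:s6} show $\E|Y|\to0$. Summing over $l$ in \eqref{eq:hybrid} proves \eqref{eq:goal}. \qed

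\subsection{Proof of Lemma \ref{lem:probes}}\label{app:probes}

\begin{recap}[{Vyb\'iral \cite[Corollary 2]{vybiral}}]\label{kr:vyb}
If $M$ is a real positive semidefinite $m\times m$ matrix with unit diagonal, then $\sum_{i,i'}c_ic_{i'}M_{ii'}^2\ge\frac1m(\sum_ic_i)^2$ for all $c\in\RR^m$.
\end{recap}

\paragraph{The limit of $q_l$.}
Known Result \ref{kr:kernel}, applied to two copies of $X$, gives $\|\E_*z_{l-1}(X)\|^2/N\to\rho_l$. Since $\mu_{l-1}$ is a conditional mean of $\E_*z_{l-1}(X)$, Jensen's inequality gives $q_l\le\rho_l+o_P(1)$.

Let $e_0,e_1,\dots,e_m$ be unit vectors which realize the limiting Gram matrix of $X,x\e1,\dots,x\e m$. Put $\Gamma_l=(K_l(\ip{e_i}{e_{i'}}))_{i,i'\ge1}$ and $g_l=(K_l(\ip{e_0}{e_i}))_{i\ge1}$. Suppose $\Gamma_l$ is invertible, and put $r_l=g_l^\top\Gamma_l^{-1}g_l$.

Compute $z_l,z_l'$ from the same record and two independent copies of $(\xi,\tilde W_1,\dots,\tilde W_l)$. Then $\|\mu_l\|^2=\E[\ip{z_l}{z_l'}\mid\mc F]$. Given the layers below $l$, the coordinate pairs of $(h_l,h_l')$ are independent centered Gaussian pairs. Their variances tend to $1$, and their covariance is $\ip{z_{l-1}}{P_lz'_{l-1}}/N\to r_l$. Hence $q_{l+1}\to K(r_l)$. For a single probe distributed as $X$ we have $r_l=\rho_l^2$ and $\mu_0=\sqrt\rho\,x$, which proves the last claim.

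Write $K_l(s)=\sum_jp_js^j$. The coefficients of $K$ are nonnegative, and they are positive in degree $1$ and in all even degrees. So all $p_j$ are positive for $l\ge3$. As $e_1,\dots,e_m$ are distinct, polynomial interpolation shows that $\Gamma_l$ is then invertible. We take $q_l^*=\rho_l$ for $l\le3$ and $q^*_{l+1}=K(r_l)$ for $l\ge3$. It remains to prove
\begin{align}\label{eq:rbound}
1-r_l\ge(1+1/m)(1-\rho_l)-Cl^{-5/2}.
\end{align}
Indeed, $K$ is increasing with $K(s)=s+O((1-s)^{3/2})$, and $\arccos q\ge\sqrt{2(1-q)}$. So \eqref{eq:rbound} and \eqref{eq:angle} imply \eqref{eq:qangle}.

\paragraph{A lower bound on the regression error.}
We have
\[
1-r_l=\min_{c\in\RR^m}\sum_jp_j\Big\|e_0^{\otimes j}-\sum_ic_ie_i^{\otimes j}\Big\|^2 .
\]
Put $\bar c=\sum_ic_i$, $\alpha_j=\|\sum_ic_ie_i^{\otimes j}\|^2$ and $w_j=p_j(1-\rho^{j/2})$. The projection of $e_0$ onto the span of $e_1,\dots,e_m$ has norm at most $\sqrt\rho$. So the term of index $j\ge1$ is at least $p_j(1+\alpha_j-2\rho^{j/2}\sqrt{\alpha_j})\ge w_j(1+\alpha_j)$. The term of index $0$ is $p_0(1-\bar c)^2$.

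Known Result \ref{kr:vyb} with $M_{ii'}=\ip{e_i}{e_{i'}}^j(1+\ip{e_i}{e_{i'}})/2$ gives
\[
\tfrac12\alpha_{2j}+\alpha_{2j+1}+\tfrac12\alpha_{2j+2}\ge2\bar c^2/m .
\]
Multiply by $\min(w_{2j},w_{2j+1},w_{2j+2})$ and sum over $j$. With $\Omega=\sum_jw_j$ and $D=\sum_j|w_{j+1}-w_j|$, this yields $\sum_jw_j\alpha_j\ge b\,\bar c^2$, where $b=(\Omega-2D)_+/m$. Minimizing over $\bar c$ and using $p_0\ge1/\pi$, we obtain
\begin{align}\label{eq:reg}
1-r_l\ge\Omega+\frac{p_0b}{p_0+b}\ge(1+1/m)\,\Omega-2D-\pi\Omega^2 .
\end{align}

\paragraph{Estimates for $\Omega$ and $D$.}
By \eqref{eq:angle}, $1-K_l(0)\asymp l^{-2}$, and hence $K_{l+1}(0)-K_l(0)=O(l^{-3})$. Every $s\in[0,1)$ satisfies $s\le K_{i+1}(0)$ for some $i=O((1-s)^{-1/2})$. Therefore
\begin{align}\label{eq:shift}
0\le K_l(s)-K_l(0)\le K_{l+i}(0)-K_l(0)\le C(1-s)^{-1/2}\,l^{-3}.
\end{align}
In particular $\Omega=1-K_l(\sqrt\rho)=1-\rho_l+O(l^{-3})$.

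Let $\nu$ and $p'$ be the coefficient sequences of $K$ and $K_{l-1}$. Both are probability distributions, and $p=\sum_{i\ge0}p_i'\nu^{*i}$. The sequence $\tilde p=\sum_{i\ge1}p_i'\nu^{*i}$ dominates $w$, so
\[
\|\tilde p-w\|_1=K_l(\sqrt\rho)-K_{l-1}(0)=O(l^{-3}).
\]
Since $\nu_0,\nu_1\ge1/\pi$, the law $\nu^{*i}$ is a mixture of shifts of ${\rm Bin}(I,\frac12)$ with $I\sim{\rm Bin}(i,2/\pi)$. This gives $\sum_j|\nu^{*i}_{j+1}-\nu_j^{*i}|\le C\,\E(I+1)^{-1/2}\le Ci^{-1/2}$. Splitting the sum at $i=l$ and using \eqref{eq:shift},
\[
\sum_{i\ge1}p_i'\,i^{-1/2}\le4\big(K_{l-1}(1-1/l)-K_{l-1}(0)\big)+l^{-1/2}\big(1-K_{l-1}(0)\big)=O(l^{-5/2}).
\]
Thus $D=O(l^{-5/2})$, and \eqref{eq:reg} proves \eqref{eq:rbound}. \qed

\subsection{Proof of Theorem \ref{thm:avg}}\label{app:avg}

We may assume $m\ge2$, since $m=1$ is covered by Theorem \ref{thm:opt}. For $s\in(0,1]$ define the gate function $\phi^s(t)=\E\sigma'(st+\sqrt{1-s^2}Z)$. For standard normal $U,V$ with correlation $r$,
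\begin{align}\label{eq:phis}
\E\,\phi^s(U)\phi^{s'}(V)=k(ss'r).
\end{align}
Let $\eta_l\in(0,1]$ be the limit of $q_l/\rho_l$ for one random probe. By Lemma \ref{lem:probes}, $\eta_1=1$ and $\eta_{l+1}=K(\rho_l^2)/K(\rho_l)$. The power series of $k$ has nonnegative coefficients. So there are independent variables $J_l\in\{0,1,2,\dots\}$ with $\E s^{J_l}=k(\rho_ls)/k(\rho_l)$. Put
\[
\lambda=\prod_l\eta_l^{J_l},\qquad\lambda'=\prod_l\rho_l^{J_l},\qquad H(u)=\frac{mu}{1+(m-1)u}.
\]
We first prove
\begin{align}\label{eq:sandwich}
\E H(\lambda')\le F_{\rm avg}(n,m)^2\le\E H(\lambda).
\end{align}
For a one-probe method $A$ put $\bar A=\E_*A$ and $a^2=\E_*\|A\|^2$. Its average $A_m$ over $m$ samples satisfies
\begin{align}\label{eq:avgnorm}
\E_*A_m=\bar A,\qquad\E_*\|A_m\|^2=a^2/m+(1-1/m)\|\bar A\|^2 .
\end{align}

\paragraph{Upper bound.}
Let $G_j$ be the gate rule with gate function $\phi^s$, $s=\eta_l^j$, in layer $l$. Then $\bar G_0=\bar G$. Lemma \ref{lem:ip} and \eqref{eq:phis} give
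\[
\ip{\bar G_i}{\bar G_j}\to\prod_lk(\rho_l\eta_l^{i+j})=\kappa\,\E\lambda^{i+j},\qquad
\ip{\hat G_i}{\hat G_j}\to\prod_lk(\rho_l\eta_l^{i+j+1})=\kappa\,\E\lambda^{i+j+1}.
\]
Let $p(u)=\sum_jp_ju^j$ be a polynomial. Theorem \ref{thm:proj}, applied to each $G_j$, yields
\begin{align*}
\ip{\bar A}{\bar G}&=\Big\langle\bar A,\bar G-\sum_jp_j\bar G_j\Big\rangle+\E_*\Big\langle A,\sum_jp_j\hat G_j\Big\rangle+o_P(1)\,a\\
&\le\|\bar A\|\sqrt{\kappa\,\E(1-p(\lambda))^2}+a\sqrt{\kappa\,\E\lambda p(\lambda)^2}+o_P(1)\,a .
\end{align*}
By \eqref{eq:avgnorm} and the Cauchy--Schwarz inequality,
\[
F_{\rm avg}^2\le\E\Big[\frac m{m-1}(1-p(\lambda))^2+m\lambda p(\lambda)^2\Big].
\]
Let $p$ tend to $1/(1+(m-1)u)$ uniformly on $[0,1]$. The right side tends to $\E H(\lambda)$.

\paragraph{Lower bound.}
Let $G_j'$ use the gate function $\phi^s$, $s=\rho_l^j$, in layer $l$, and take $A=\sum_jp_jG_j'$. Lemma \ref{lem:ip} and \eqref{eq:phis} give
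\[
\ip{\bar A}{\bar G}\to\kappa\,\E p(\lambda'),\qquad\|\bar A\|^2\to\kappa\,\E p(\lambda')^2,\qquad a^2\to\kappa\,\E[p(\lambda')^2/\lambda'] .
\]
Here $\E[1/\lambda']=1/\kappa$ is finite. By \eqref{eq:avgnorm}, $F(A_m)\to\E p(\lambda')/(\E[p(\lambda')^2/H(\lambda')])^{1/2}$. Letting $p$ tend to $H$ uniformly completes the proof of \eqref{eq:sandwich}.

\paragraph{The limit of large depth.}
Put $L=-\log\lambda'$. For $|s|\le\frac12$ we have $\arccos(\rho_l^{1+s})=\sqrt{1+s}\,\theta_l+O(\theta_l^3)$. Hence
\[
\log\E e^{-sL}=\sum_{l\le n}\log\frac{k(\rho_l^{1+s})}{k(\rho_l)}=\sum_{l\le n}\Big(-\frac{3(\sqrt{1+s}-1)}l+R_l(s)\Big),
\]
where $R_l$ is continuous, $R_l(0)=0$ and $|R_l|\le Cl^{-3/2}$. For $s=u/\sqrt{\log n}$ with $u$ fixed, the sum equals $-\frac32u\sqrt{\log n}+\frac38u^2+o(1)$. Convergence of the moment generating functions shows that $(L-\frac32\log n)/\sqrt{\frac34\log n}$ converges in law to $Z$.

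The same holds for $-\log\lambda$. Indeed, $\E J_l=\rho_lk'(\rho_l)/k(\rho_l)=O(l)$, while $\eta_l/\rho_l=K(\rho_{l-1}^2)/K(\rho_{l-1})^2=1+O(l^{-3})$ for $l\ge2$. So $\E|\log\lambda-\log\lambda'|$ is bounded in $n$.

Finally, $mu/(1+mu)\le H(u)\le\min(1,mu)$ on $[0,1]$. Both sides of \eqref{eq:sandwich} therefore tend to $\Phi(t)$. In the same way they tend to $0$ for $m\le n^{3/2-\delta}$ and to $1$ for $m\ge n^{3/2+\delta}$. \qed

\subsection{Proof of Theorem \ref{thm:gate}}\label{app:gate}

The second claim follows from \eqref{eq:sg}. For the first, fix $0<\epsilon<\min(\delta,1)/9$ and put $s=\epsilon\,2^{-1/\epsilon^2}$. Constants may depend on $\epsilon$, but not on the gate functions.

Normalize the gate functions so that $\E\phi_l(Z)^2=1$. For standard normal $U,V$ with correlation $\rho_l$, put $\alpha_l=\E\phi_l(U)\sigma'(V)$ and $\beta_l=\E\phi_l(U)\phi_l(V)\in(0,1]$. Lemma \ref{lem:ip} and \eqref{eq:avgnorm} give
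\begin{align}\label{eq:gateF}
\lim_NF^2=\frac{\prod_l\alpha_l^2}{\kappa\big(\frac1m+(1-\frac1m)\prod_l\beta_l\big)}\le m^s\prod_lR_l,\qquad R_l=\frac{\alpha_l^2}{k(\rho_l)\,\beta_l^{1-s}} .
\end{align}
The inequality holds because the bracket is at least $\max(1/m,\prod_l\beta_l)$.

Let $g_j$ and $c_j$ be the coefficients of $\phi_l$ and $\sigma'$ in the orthonormal Hermite basis, and put $y_j=\rho_l^j$. Then $\alpha_l=\sum_jg_jc_jy_j$, $\beta_l=\sum_jg_j^2y_j$ and $k(r)=\sum_jc_j^2r^j$. The Cauchy--Schwarz inequality gives $R_l\le\beta_l^s\le1$. This handles the boundedly many layers with $\theta_l>\frac12$. It also gives $R_l\le e^{-s\theta_l}$ if $\beta_l\le1-\theta_l$.

In the remaining case, Taylor's formula gives $s+(1-s)\beta_l\le(1+C\theta_l^2)\beta_l^{1-s}$. The Cauchy--Schwarz inequality with weights $s+(1-s)y_j$ gives
\[
\frac{\alpha_l^2}{s+(1-s)\beta_l}\le\sum_j\frac{c_j^2y_j^2}{s+(1-s)y_j}=k(\rho_l)-s\sum_jc_j^2\,\frac{y_j(1-y_j)}{s+(1-s)y_j}.
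\]
For $y\in[0,1]$ we have
\[
\frac{y(1-y)}{s+(1-s)y}\ge(1-\epsilon)\big[(1-y)-2(1-y^{\epsilon^2})\big].
\]
Indeed, the right side is nonpositive if $y^{\epsilon^2}\le\frac12$, and otherwise $s\le\epsilon y$. The last sum above is thus at least
\[
(1-\epsilon)\big[1-k(\rho_l)-2(1-k(\rho_l^{\epsilon^2}))\big]\ge(1-3\epsilon)\,\theta_l/\pi-C\theta_l^3 .
\]
In all cases $\log R_l\le-s(1-3\epsilon)\theta_l/\pi+C\theta_l^2$. By \eqref{eq:angle} and \eqref{eq:gateF}, $F_{\rm gate}^2\le C(m\,n^{-3+9\epsilon})^s$. This tends to $0$ for $m\le n^{3-\delta}$. \qed

\subsection{Proof of Theorem \ref{thm:lrp}}\label{app:lrp}

Put $\vartheta_l=\arccos K_l(\sqrt\rho)=3\pi/l+O(l^{-3/2})$, and let $U_l,V_l$ be standard normal with correlation $\cos\vartheta_l$. By Lemma \ref{lem:ip},
\begin{align}\label{eq:single}
F(G_\phi(x))\to\kappa^{-1/2}\prod_l\frac{\E\phi_l(U_l)\sigma'(V_l)}{(\E\phi_l(Z)^2)^{1/2}} .
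\end{align}
For the gradient the $l$-th factor is $1-\vartheta_l/\pi$, which gives the order $n^{3/2}\cdot n^{-3}$.

\paragraph{LRP-$\epsilon$.}
All factors in \eqref{eq:single} are positive. Fix $l$ and drop the index. Write $\phi=\sigma'-\sqrt2\,u$ with $u(t)=\mathbf 1_{t>0}\,\epsilon/(t+\epsilon)$. Then
\[
\E\phi(U)\sigma'(V)=1-\frac\vartheta\pi-2\E u(U)+2\E[u(U)\mathbf 1_{V<0}],\qquad\E\phi(U)^2=1-4\E u(U)+2\E u(U)^2 .
\]
Direct integration gives $\E u(U)=O(\epsilon\log(1/\epsilon))$ and $\E u(U)^2=\epsilon/\sqrt{2\pi}+O(\epsilon^2)$. Moreover,
\[
2\E[u(U)\mathbf 1_{V<0}]=2\int_0^\infty\frac{\epsilon\,\Phi(-t\cot\vartheta)}{t+\epsilon}\,\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,dt=\frac\epsilon{\sqrt{2\pi}}\,\E\log\Big(1+\frac{|Z|\tan\vartheta}\epsilon\Big)+O(\vartheta^3).
\]
In the logarithm of the $l$-th factor, the terms $\E u(U)$ cancel to first order. As $\tan\vartheta_l/\epsilon_l=1/c+O(l^{-1/2})$, this logarithm equals $(-3+b(c))/l+O(l^{-3/2})$. Summing over $l$ proves the claim.

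\paragraph{LRP-$\gamma$.}
Write $(W_l)_+=(2\pi N)^{-1/2}\mathbf 1\mathbf 1^\top+E_l$. The entries of $\sqrt NE_l$ are independent, centered and sub-Gaussian. So $\|E_l\|=O_P(1)$ and $\|E_lz_{l-1}\|_\infty=O_P(\sqrt{\log N})$. For $l\ge2$ the mean coordinate of $z_{l-1}$ tends to $\E\sigma(Z)=1/\sqrt\pi$. Hence
\[
\big\|\gamma_l(W_l)_+-\sqrt\pi\,\epsilon_l\,\mathbf 1\mathbf 1^\top/N\big\|=o_P(1),\qquad\big\|\gamma_l(W_l)_+z_{l-1}-\epsilon_l\mathbf 1\big\|_\infty=o_P(1).
\]
By the second estimate, the gates of LRP-$\gamma$ differ from the gates $d_l$ of LRP-$\epsilon$ by $o_P(1)$ in the maximum norm. By \eqref{eq:signal}, the backward signals of LRP-$\epsilon$ satisfy $\ip{\mathbf 1/\sqrt N}{d_l\odot\delta_l}=o_P(1)$, so the rank-one term contributes $o_P(1)$. By downward induction, LRP-$\gamma$ equals $G_\phi(x)+o_P(1)$, where $\phi_1=\sigma'$ and the other gate functions are those of LRP-$\epsilon$. The first layer changes \eqref{eq:single} only by a constant factor. \qed

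\end{document}
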